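\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\F{{\mathcal{F}}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\dd}{\delta}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Unions of subspaces from $k+1$ measurements]
{Nearly optimal unions of subspaces from one projection to dimension $k+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a finite set of vectors in $\R^N$ is to be modeled by a union of
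$l$ subspaces of dimension $k$. If the model fits exactly, it is known that the
problem can be solved after a generic projection to $\R^{k+1}$. We show that
this dimension suffices for arbitrary data and for every accuracy. Given one
Gaussian projection of the data to $\R^{k+1}$, a polynomial time scheme reads a
bounded number of the original vectors and returns a bounded list of models.
With high probability one of them has error at most $1+\e$ times the optimum.
The bounds do not depend on the number of vectors, on $N$, or on the
conditioning of the data. With one more row the scheme returns a single model,
and with $k$ rows no such scheme exists.
\end{abstract}

\maketitle

\section{Introduction}

Let $\F=\{f_1,\dots,f_m\}\subseteq\R^N$. We consider the problem of finding $l$
subspaces of dimension at most $k$ that minimize the sum of the squared
distances from the data to their union \cite{ACM08,DRVW06}. Aldroubi,
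Anastasio, Cabrelli and Molter \cite{AACM} proposed to carry out the search on
the measurements $Af_1,\dots,Af_m$, where $A\in\R^{r\times N}$ has few rows.
They found two very different situations. If the data lie exactly on $l$
subspaces, almost every matrix with $r=k+1$ rows leads to an optimal model. For
general data of unit Frobenius norm and rank $d$, they obtained an additive
error $\eta$ with $r$ of order $l(d-k)\eta^{-2}\log m$.

Later results give a relative error $1+\e$, with $r=O(kl/\e^2)$ \cite{CEMMP15}
or $r=O(k^2\e^{-3}\log(k/\e)\log m)$ \cite{KR15}. In these results the
projection nearly preserves the error of every partition of the data. The
number of rows grows with the accuracy and with $l$ or $m$, and the subspaces
are then fitted using all the original vectors.

In this article we show that the dimension $k+1$ of the exact case is enough in
general. It does not have to grow with the accuracy, the confidence, the number
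of subspaces or the number of data. These parameters affect only a correction
step, in which we read a number of original vectors that depends on $k$, $l$,
the accuracy and the confidence, and on nothing else. We make no assumption on
the noise, on the angles between the subspaces or on the sizes of the clusters.

A projection to $\R^{k+1}$ distorts the errors of partitions by large factors,
so the solution of the projected problem cannot be used directly. We use the
projection to decide which vectors to read. This choice cannot be based on a
small subset that represents the data for all models, because such subsets do
not exist \cite{HP04}. Our main tool (Proposition~\ref{weights}) is a system of
sampling weights, computed in $\R^{k+1}$, that overlaps the error vectors of
all competitive solutions of a whole family of auxiliary problems. We use it to
build a nearly optimal model in $\R^N$ one direction at a time.

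\section{Preliminaries}

Throughout, $k,l\ge1$ and $N>k$. We identify $\F$ with the matrix whose columns
are the $f_j$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms,
$\|\cdot\|_{\op}$ for the operator norm, and $P_X$ for the orthogonal
projection onto a subspace $X$. Maxima and minima of vectors are taken in each
coordinate.

A \emph{bundle} is an $l$-tuple $B=(B_1,\dots,B_l)$ of subspaces of dimension
at most $k$. As in \cite{AACM}, put
$$
e(\F,B)=\sum_{j=1}^m\min_{1\le i\le l}d^2(f_j,B_i),
\qquad e_0(\F)=\min_B e(\F,B).
$$
The minimum exists by compactness. For bundles $V,W$ and a subspace $X$, the
notation $V\subseteq W\subseteq X$ means that $V_i\subseteq W_i\subseteq X$ for
all $i$. Linear maps act on a bundle componentwise. A matrix is \emph{Gaussian}
if its entries are independent $\mathcal N(0,1)$ variables.

\begin{definition}
A \emph{scheme with $r$ rows and $n$ readings} is a randomized algorithm that
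receives a matrix $A\in\R^{r\times N}$, drawn independently of the data, and
the measurements $A\F$. It may ask for at most $n$ of the vectors $f_j$, one
after another. It returns a finite list of bundles of $\R^N$.
\end{definition}

Note that the same matrix is applied to all the data. Running times count
arithmetic operations on real numbers. Taking a root of a polynomial of bounded
degree, or the binary exponent of a number, counts as one operation. In
statements about running time, $k$, $l$, the accuracy $\e$ and the failure
probability $\dd$ are fixed.

\section{Main results}

\subsection{The ideal case $e_0(\F)=0$}\label{ideal}

We first recall the result of \cite[Section 3.1]{AACM} in this language. A
Gaussian $A\in\R^{(k+1)\times N}$ is almost surely injective on the span of
every $k+1$ data vectors. A set of data vectors then has rank at most $k$ if
and only if its image does, and in that case the two ranks agree. Hence
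$e_0(A\F)=0$ if and only if $e_0(\F)=0$. When this happens, take an optimal
partition of $A\F$, and read from each part at most $k$ vectors whose images
span the image of that part. Their spans form an optimal bundle for $\F$.

Fewer rows are not enough, even for such data and for any approximation factor.

\begin{proposition}\label{lower}
Let $l\ge2$, $N>2k$ and $r\le k$. For every distribution of $A$ and every
scheme with $r$ rows and $n$ readings, there are data $\F\in\R^{N\times m}$
with $e_0(\F)=0$ for which the list contains a bundle of error zero with
probability at most $(n+1)/m$.
\end{proposition}

\subsection{The general case}

Our main theorem says that the threshold $r>k$ is the same for arbitrary data.

\begin{theorem}\label{main}
For all $k,l\ge1$ and $\e,\dd\in(0,1)$ there are a number $n=n(k,l,\e,\dd)$ and
a scheme with $k+1$ Gaussian rows and $n$ readings with the following property.
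For all $m$, $N$ and $\F\in\R^{N\times m}$ it returns at most $n$ bundles, and
with probability at least $1-\dd$ one of them satisfies
$$
e(\F,B)\le(1+\e)\,e_0(\F).
$$
The scheme uses $m^{O(1)}+O(N)$ operations.
\end{theorem}

If the original data are available, as in \cite{AACM}, the best bundle of the
list is found in one pass with $O(mN)$ operations. If they are not, one more
row can replace this pass.

\begin{theorem}\label{single}
For all $k,l\ge1$ and $\e,\dd\in(0,1)$ there is a scheme with $k+2$ Gaussian
rows and $n'(k,l,\e,\dd)$ readings that returns one bundle $B$ and a number
$\tilde e$. For every $\F$, with probability at least $1-\dd$,
$$
e_0(\F)\le e(\F,B)\le\tilde e\le(1+\e)\,e_0(\F).
$$
It uses $m^{O(1)}+O(N)$ operations.
\end{theorem}

Thus $(k+2)m+O(N)$ linear measurements of the $mN$ entries of $\F$ suffice to
solve the problem to any fixed relative accuracy.

\begin{remark}
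Transferring the optimal partition of $A\F$ to $\F$ gives no such result for
any fixed $r$. Let $k=1$, $l=2$, and let $f_1,f_2,f_3$ be orthogonal with norms
$1,2,2$. Then $e_0(\F)=1$. For every $r\ge2$, with positive probability $Af_2$
and $Af_3$ are so nearly parallel that the optimal partition of $A\F$ is
$\{1\},\{2,3\}$. Every bundle fitted to this partition has error $4$.
\end{remark}

\section{Proofs}

Except in the proof of Proposition~\ref{lower}, $A$ is a Gaussian
$(k+1)\times N$ matrix. Constants may depend on $k$, $l$ and the parameters of
the statement being proved. They never depend on $m$, $N$ or the data.

\subsection{Background and supporting results}

For a fixed vector $x$,
\begin{equation}\label{moments}
\E\|Ax\|^2=(k+1)\|x\|^2,\qquad \E\|Ax\|^4\le3(k+1)^2\|x\|^4.
\end{equation}
Say that $A$ is \emph{$\eta$-injective} on $X$ if $\|Ax\|\ge\eta\|x\|$ for all
$x\in X$. A square Gaussian matrix is almost surely invertible, so by rotation
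invariance
\begin{equation}\label{inj}
\sup_{\dim X\le k+1}\Pr(A\text{ is not $\eta$-injective on }X)
\longrightarrow0\qquad(\eta\to0).
\end{equation}

Besides Ramsey's theorem and the minimax theorem we use two standard facts.
\begin{itemize}
\item[(F1)] A family of $n$ real polynomials of bounded degree in a bounded
number of variables has $n^{O(1)}$ sign patterns. A cylindrical decomposition
adapted to the family, with a point in each cell, can be computed in $n^{O(1)}$
operations \cite{BPR06}.
\item[(F2)] Suppose that a family of subsets of a finite probability space has
at most $Cn^b$ traces on any $n$ points. Then there is a set of at most
$h(C,b,\gamma)$ points that meets every member of measure at least $\gamma$
\cite{HW87}.
\end{itemize}

The next lemma is the usual maximal volume argument.

\begin{lemma}\label{volume}
Let $p\ge0$. Suppose that every $p+1$ of the vectors $u_1,\dots,u_n$ have a
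linear combination of norm at most $\gamma$ whose coefficient vector has norm
one. Then all the $u_j$ lie within $\sqrt{p+1}\,\gamma$ of a subspace of
dimension at most $p$.
\end{lemma}

\begin{proof}
We may assume that $p\ge1$ and that the vectors have rank greater than $p$.
Choose $p$ of them spanning a parallelepiped of largest volume $v$, and let $X$
be their span. Add another vector $u_j$. One of these $p+1$ vectors has a
coefficient of modulus at least $(p+1)^{-1/2}$, so it lies within
$\sqrt{p+1}\,\gamma$ of the span of the others. Their volume $v\,d(u_j,X)$ is
therefore at most $v\sqrt{p+1}\,\gamma$.
\end{proof}

The following result is due to P\'or \cite[Theorem 1.3]{Por18}, who extended a
lemma of Rosenthal. We give a short proof.

\begin{lemma}\label{por}
Let $p\ge2$, $q>1$ and $T$ be given. Every sufficiently long sequence in
$\R^p$, any $p$ terms of which are independent, has a subsequence
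$v_1,\dots,v_T$ with the following property. There are linear functionals
$g_1,\dots,g_p$, positive on all $v_t$, such that each ratio
$g_{c+1}(v_t)/g_c(v_t)$ grows by a factor greater than $q$ when $t$ increases
by one.
\end{lemma}

\begin{proof}
By Ramsey's theorem and a choice of orientation, we may assume that any $p$
terms taken in order have positive determinant. Fix $1\le c<p$. For indices
$J<t_1<t_2<t_3<t_4<J'$ with $|J|=c-1$ and $|J'|=p-c-1$, put
$$
[t,t']=\det(v_J,v_t,v_{t'},v_{J'}),\qquad
R=\frac{[t_1,t_3][t_2,t_4]}{[t_1,t_2][t_3,t_4]}.
$$
Fix $J<t_-<t_+<J'$ and let $u_t=[t_-,t]/[t,t_+]$ for $t_-<t<t_+$. The
Pl\"ucker relation gives
$u_{t'}-u_t=[t_-,t_+][t,t']/([t,t_+][t',t_+])$. So the $u_t$ increase, and
$$
R=\frac{u_{t_3}-u_{t_1}}{u_{t_2}-u_{t_1}}\cdot
\frac{u_{t_4}-u_{t_2}}{u_{t_4}-u_{t_3}}.
$$
Among sufficiently many increasing numbers there are four with $R>q$: take the
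two ends of a smallest gap, and the two extreme numbers on the side of it that
contains more numbers. By Ramsey's theorem we may therefore assume that $R>q$
for all choices of indices and all $c$.

Number the remaining terms $1,\dots,H$ and set
$$
g_c(v)=\det(v_1,\dots,v_{c-1},v,v_{H-p+c+1},\dots,v_H).
$$
Keep the terms with $p<t\le H-p$. From $t$ to $t+1$ the ratio $g_{c+1}/g_c$ is
multiplied by the value of $R$ at the indices $c,t,t+1,H-p+c+1$.
\end{proof}

\begin{corollary}\label{center}
Given $p\ge1$ and $T$, every sufficiently long sequence in $\R^{p-1}$ has a
subsequence $x_1,\dots,x_T$ for which there is a point $z$ with the following
property. For every affine function $\phi$, the inequality
$|\phi(z)|\le3|\phi(x_t)|$ holds for all but at most $\binom p2$ indices $t$.
\end{corollary}

\begin{proof}
The case $p=1$ is trivial. If many terms lie in an affine hyperplane we use
induction. Otherwise we can choose many terms in general position one after
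another, and apply Lemma~\ref{por} to the vectors $(1,x_t)$ with $q=4p^2$.
Regard the $g_c$ as affine functions.

Let $\phi=\sum\beta_cg_c$ with $\beta\ne0$. The ratio of the moduli of two
nonzero terms lies in $[1/(2p),2p]$ for at most one $t$. Thus, for all but
$\binom p2$ indices,
\begin{equation}\label{dominant}
\tfrac12\max_c|\beta_c|g_c(x_t)\le|\phi(x_t)|
\le\tfrac32\max_c|\beta_c|g_c(x_t).
\end{equation}
In particular the $g_c$ form a basis of the affine functions. Write
$1=\sum\alpha_cg_c$. By \eqref{dominant} we can pass to a subsequence on which
$|\alpha_b|g_b(x_t)\ge2/3$ for one fixed $b$. The linear functional
$\sum\beta_cg_c\mapsto\beta_b/\alpha_b$ sends $1$ to $1$, so it is evaluation
at a point $z$. Whenever \eqref{dominant} holds we have
$|\phi(z)|\le\frac32|\beta_b|g_b(x_t)\le3|\phi(x_t)|$.
\end{proof}

\subsection{A penalized error and its projection}

Fix the data $\F$ and a bundle $V$, which is the part of the model already
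built. Call $i$ \emph{open} if $\dim V_i<k$. Put $a_{ij}=d(f_j,V_i)$ if $i$ is
open, and $a_{ij}=0$ otherwise.

A \emph{displacement} $\Delta$ assigns to each $j$ a pair of vectors
$\Delta_j=(\Delta_{j1},\Delta_{j2})$. We use the Euclidean norms $\|\Delta_j\|$
and $\|\Delta\|^2=\sum_j\|\Delta_j\|^2$. The \emph{options} of $j$ are the
points of
$$
O_j=\{f_j,\ f_j+\Delta_{j1},\ f_j+\Delta_{j2}\}.
$$
For a bundle $W\supseteq V$ and $\la\ge0$, define $L(\Delta,W,\la)\in\R^m$ and
$\Phi(\Delta,\la)$ by
$$
L_j(\Delta,W,\la)=\min_{1\le i\le l}\ \min_{x\in O_j}
\big(d(x,W_i)+\la a_{ij}\big),\qquad
\Phi(\Delta,\la)=\min_{W\supseteq V}\|L(\Delta,W,\la)\|.
$$
The function $\Phi$ is continuous and nondecreasing in $\la$. In our
application one option will be the point nearest to $f_j$ in an optimal model.
Then $L$ controls the \emph{excess} over the optimal error, and estimates of $L$
up to constant factors are enough to obtain a factor $1+\e$.

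Suppose that a subspace $X$ satisfies
\begin{equation}\label{closed}
\dim X\le kl,\qquad V\subseteq X,\qquad P_XO_j\subseteq O_j\ \text{ for all }j.
\end{equation}
Then $L(\Delta,P_XW,\la)\le L(\Delta,W,\la)$, so only bundles inside $X$ need
to be considered.

The next lemma merges many bundles into one that serves every index which is
served by a fixed number of them.

\begin{lemma}\label{kernel}
There is $s=s(k,l)$, and for every $T$ there is $H$, with the following
property. Let $\dim X\le kl+1$ and $V\subseteq W^t\subseteq X$ for
$1\le t\le H$. Then there are a set of $T$ indices and a bundle
$V\subseteq W^*\subseteq X$, which we call their \emph{kernel}, such that
$$
L_j(\Delta,W^*,\la)\le7\max_{t\in I}\Big(L_j(\Delta^t,W^t,\la_t)
+\min\big(\|\Delta^t_j-\Delta_j\|,\|\Delta^t_j\|\big)\Big)
$$
for every set $I$ of $s$ of these indices, every $j$, all displacements
$\Delta,\Delta^t$, and all $0\le\la\le\min_{t\in I}\la_t$.
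\end{lemma}

\begin{proof}
Fix $i$, and let $Q_t$ be the orthogonal projection of $X\ominus V_i$ onto
$X\ominus W^t_i$. By compactness we can pass to a subsequence with
$\|Q_t-Q_u\|_{\op}\le1/6$ for all $t,u$. Apply Corollary~\ref{center} in the
space of operators on $X\ominus V_i$. We get a further subsequence, an operator
$Q^*$ and a number $s_0=s_0(k,l)$ such that
$|\phi(Q^*)|\le3\max_{t\in I}|\phi(Q_t)|$ whenever $\phi$ is affine and
$|I|=s_0$. By duality,
$$
\|Q^*-Q_u\|_{\op}\le\tfrac12,\qquad\|Q^*x\|\le3\max_{t\in I}\|Q_tx\|.
$$
The first inequality shows that $Q^*$ has at most $k-\dim V_i$ singular values
smaller than $1/2$. Let $W_i^*$ be spanned by $V_i$ and the corresponding right
singular vectors. For $x\in X\ominus V_i$ we have $d(x,W_i^*)\le2\|Q^*x\|$. By
orthogonal decomposition it follows that, for every $x$ in the ambient space,
\begin{equation}\label{six}
d(x,W_i^*)\le6\max_{t\in I}d(x,W_i^t)\qquad(|I|=s_0).
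\end{equation}
Do this for $i=1,\dots,l$ in turn, and put $s=3ls_0$.

Let $M$ be the maximum in the statement. For each $t\in I$ there are an $i$ and
an option $x$ for $\Delta$ with $d(x,W^t_i)+\la a_{ij}\le M$. Some pair $(i,x)$
occurs $s_0$ times. For this pair \eqref{six} gives
$d(x,W_i^*)+\la a_{ij}\le7M$.
\end{proof}

\begin{lemma}\label{local}
There is $h=h(k,l)$ with the following property. Let $V\subseteq X$,
$\dim X\le kl$, and fix $\Delta$, $\la$ and $\sigma\in[0,\infty)^m$. Suppose
that for every set $J$ of at most $h$ indices, some bundle
$V\subseteq W\subseteq X$ satisfies $L_j(\Delta,W,\la)\le\sigma_j$ for all
$j\in J$. Then $\Phi(\Delta,\la)\le7\|\sigma\|$.
\end{lemma}

\begin{proof}
Consider only bundles with $V\subseteq W\subseteq X$, and say that $W$
\emph{fails} $j$ if $L_j(\Delta,W,\la)>\sigma_j$. This is a Boolean combination
of boundedly many polynomial inequalities of bounded degree. The variables are
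the entries of the projections onto the $W_i$ in a basis of $X$, the numbers
$\sigma_j-\la a_{ij}$, and $P_Xx$ and $d(x,X)$ for $x\in O_j$. By (F1) there
are constants $C,b$ such that any $n$ indices, and also any $n$ bundles, have
at most $Cn^b$ failure patterns. We take $b$ to be an integer.

Let $\gamma>0$ and take $h$ from (F2). For every probability on the indices,
the hypothesis then gives a bundle that fails a set of measure less than
$\gamma$. By the minimax theorem there is a random bundle that fails each $j$
with probability at most $\gamma$.

Let $\pi$ be the probability that $b+1$ independent copies of it fail a common
index. Draw $n=\lfloor1/(2\gamma)\rfloor$ copies. With probability at least
$\pi/2$, some index is failed by exactly the first $b+1$ of them. By symmetry,
$\frac\pi2\binom n{b+1}\le Cn^b$. Hence $\pi=O(\gamma)$.

Take $H$ from Lemma~\ref{kernel} for $T=s+b$, and choose $\gamma$ so that
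$\pi\binom H{b+1}<1$. Then there are $H$ bundles such that no index is failed
by more than $b$ of them. The kernel of $T$ of these satisfies
$L(\Delta,W^*,\la)\le7\sigma$.
\end{proof}

We write $a'_{ij}$, $L'$ and $\Phi'$ for the quantities defined in $\R^{k+1}$
by the data $A\F$ and the bundle $AV$. Almost surely $\dim AV_i=\dim V_i$, so
the open indices are the same.

\begin{proposition}\label{lift}
For every $\dd\in(0,1)$ there is a constant $c>0$ such that:
\begin{itemize}
\item[(a)] if \eqref{closed} holds, then for each fixed $\la$,
$\Pr\big(\Phi'(A\Delta,\la)<c\,\Phi(\Delta,\la)\big)\le\dd$;
\item[(b)] $\Pr\big(e_0(A\F)<c^2e_0(\F)\big)\le\dd$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (b) is the inequality in (a) for $V=0$, $\Delta=0$ and $\la=0$, without
assumption \eqref{closed}. We treat both parts together. It suffices to show
that if the event $\mathcal E=\{\Phi'(A\Delta,\la)<\theta\}$ has probability
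greater than $\dd$, then $\Phi(\Delta,\la)\le C\theta$ for a constant $C$.

Choose a minimizing bundle $U=U(A)\supseteq AV$. The choice can be made
semialgebraic, hence measurable. Put
$$
\sigma_j^2=\E\big[L'_j(A\Delta,U,\la)^2\mid\mathcal E\big]+\theta^2/m,
\qquad\text{so that}\qquad\|\sigma\|^2\le2\theta^2.
$$
Let $h\ge kl+1$ be as in Lemma~\ref{local} and let $|J|\le h$. Consider the
subspaces spanned by some $V_i$ and at most $k+1-\dim V_i$ options of indices
in $J$. There are boundedly many. By \eqref{inj} there is a constant $\eta>0$
such that $A$ is $\eta$-injective on all of them, except with probability
$\dd/2$. Conditionally on $\mathcal E$, Markov's inequality gives
$L'_j\le2\sqrt h\,\sigma_j$ for all $j\in J$ with probability at least $3/4$.
Fix an $A\in\mathcal E$ with both properties.

For $j\in J$ let $(i(j),x_j)$ attain the minimum in $L'_j$. By injectivity,
$\la a_{i(j)j}\le2\sqrt h\,\sigma_j/\eta$. Fix $i$ and put $p=k-\dim V_i$. For
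$i(j)=i$ let $u_j=(I-P_{V_i})x_j/\sigma_j$, so that $d(Au_j,U_i)\le2\sqrt h$.
Since $\dim(U_i/AV_i)\le p$, any $p+1$ of the $u_j$ have a combination $u$,
with unit coefficient vector, such that $d(Au,AV_i)\le2\sqrt{h(p+1)}$. By
injectivity, $\|u\|\le2\sqrt{h(p+1)}/\eta$. Lemma~\ref{volume}, applied for
each $i$, now gives a bundle $W\supseteq V$ with
\begin{equation}\label{locallift}
L_j(\Delta,W,\la)\le C\sigma_j\qquad(j\in J).
\end{equation}

In case (a), replace $W$ by $P_XW$ and apply Lemma~\ref{local}. In case (b),
\eqref{locallift} shows that any $kl+1$ of the vectors $f_j/\sigma_j$ lie
within $C$ of a subspace of dimension at most $kl$. By Lemma~\ref{volume} there
is one subspace $X$ of dimension at most $kl$ with $d(f_j,X)\le C'\sigma_j$ for
all $j$. Since $d(f_j,P_XW_i)\le d(f_j,X)+d(f_j,W_i)$, Lemma~\ref{local}
applies again.
\end{proof}

\subsection{Sampling weights}

In this subsection the data, the bundle $V$ and the displacements are in
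$\R^{k+1}$, and we omit the primes. The scheme will not know the relevant
displacement, bundle or penalty, so it needs weights that work for all of them.
We find such weights greedily. The next lemma shows that the greedy process
stops. It allows random displacements, which will turn the search into linear
programming.

\begin{lemma}\label{stop}
There is $c_0=c_0(k,l)\in(0,1)$, and for every $K\ge1$ there is $H$, such that
the following is impossible. For $1\le t\le H$ there are a bundle
$U^t\supseteq V$, a number $\la_t\ge0$ and a random displacement $\Delta^t$
such that, with
$$
L^t=L(\Delta^t,U^t,\la_t),\qquad o^t=\min\big(L^t,\max_{u<t}L^u\big),\qquad o^1=0,
$$
we have
$$
\E\|\Delta^t\|^2\le K^2,\qquad\E\|o^t\|^2\le c_0^2,\qquad
\E\|L(\Delta^t,U,\la_t)\|^2\ge1\ \text{ for all }U\supseteq V.
$$
\end{lemma}

\begin{proof}
Suppose that such a sequence exists. For $t\ne u$ we have
$\min(L^t,L^u)\le\max(o^t,o^u)$. Hence, for each $j$ and each set $I$ of $s+1$
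indices, $L^t_j\le\max_{u\in I}o^u_j$ for at least $s$ of the $t\in I$.

Select $2T$ of the bundles with a kernel $U^*$, and renumber them, keeping
their vectors $o^t$, so that $\la_1\le\dots\le\la_{2T}$. The bundle $U^*$ is
not random. For $u\le T$ put $b^u=L(\Delta^u,U^*,\la_u)$, so that
$\E\|b^u\|^2\ge1$. By Lemma~\ref{kernel}, for any set $I$ of $s+1$ indices
larger than $u$,
\begin{equation}\label{witness}
b^u_j\le7\Big(\max_{t\in I}o^t_j+
\max_{t\in I}\min\big(\|\Delta^t_j-\Delta^u_j\|,\|\Delta^t_j\|\big)\Big).
\end{equation}

Fix $j$ and an outcome of the displacements, and put
$$
\alpha_j^2=\frac1T\sum_{t\le2T}\|\Delta^t_j\|^2,\qquad
\omega_j^2=\frac1T\sum_{t\le2T}(o^t_j)^2.
$$
At least $T/2$ of the indices $t>T$ satisfy both $\|\Delta_j^t\|\le2\alpha_j$
and $o^t_j\le2\omega_j$. So if $T\ge2(s+1)$, then \eqref{witness} gives
\begin{equation}\label{crude}
b^u_j\le14(\alpha_j+\omega_j)\qquad(u\le T).
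\end{equation}

For most $u$ there is a better bound. Let $R\ge1$. Divide the ball of radius
$R\alpha_j$ about the origin of $\R^{2(k+1)}$ into cells of diameter at most
$\alpha_j/R$. Their number $n_R$ depends only on $R$ and $k$. Call $u\le T$
\emph{ordinary} if $\Delta^u_j$ lies in a cell that contains $\Delta^t_j$ for
at least $s+1$ indices $t>u$. At most $T/R^2+(s+1)n_R$ indices are not
ordinary. We take $T$ so large that this is at most $2T/R^2$.

For an ordinary $u$, apply \eqref{witness} to the next $s+1$ indices in its
cell. In this way each $t$ is used at most $s+1$ times. For the other $u$ apply
\eqref{crude}. We obtain
\begin{align*}
\frac1T\sum_{u\le T}(b^u_j)^2
&\le98\Big((s+1)\omega_j^2+\frac{\alpha_j^2}{R^2}\Big)
+\frac{784}{R^2}(\alpha_j^2+\omega_j^2)\\
&\le C\Big(\omega_j^2+\frac{\alpha_j^2}{R^2}\Big),
\end{align*}
where $C$ depends only on $k$ and $l$. Summing over $j$ and taking expectations
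gives $1\le2C(c_0^2+K^2/R^2)$. This is false if $c_0^2<1/(4C)$ and $R=K/c_0$.
\end{proof}

It is essential below that the overlap constant does not depend on $K$.

\begin{proposition}\label{weights}
There is $c_1=c_1(k,l)>0$, and for every $K\ge1$ there is $K'$, with the
following property. Given the data in $\R^{k+1}$, the bundle $V$ and $\tau>0$,
one can compute in $m^{O(1)}$ operations a vector $\nu\in[0,\infty)^m$ with
$\|\nu\|\le K'\tau$ such that
$$
\big\|\min\big(\nu,L(\Delta,U,\la)\big)\big\|\ge c_1\tau
$$
for all $\Delta$, $U\supseteq V$ and $\la\ge0$ that satisfy
$$
\|\Delta\|\le K\tau,\qquad\|L(\Delta,U,\la)\|\le K\tau,\qquad
\Phi(\Delta,\la)\ge\tau.
$$
\end{proposition}

\begin{proof}
Scale so that $\tau=3$. We may take $K$ to be an integer and $c_0$ rational.
Put $K_1=3K+1$ and $\gamma=c_0/(8m)$. Let $\Gamma$ be a rational grid with
$m^{O(1)}$ points that is a $\gamma$-net of the ball of radius $3K$ in
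$\R^{2(k+1)}$. Write $[x]$ for $\min(x,K_1)$ rounded down to a multiple of
$\gamma$, in each coordinate.

We construct triples $(\Delta^t,U^t,\la_t)$ successively. At step $t$, let
$\tilde\nu=\max_{u<t}[L^u]$. This is a random vector, equal to $0$ when $t=1$.
Look for $U\supseteq V$, $\la\ge0$ and a random displacement $\Delta$ with all
$\Delta_j\in\Gamma$, independent of the previous ones, such that
$L=L(\Delta,U,\la)$ satisfies the following conditions:
\begin{itemize}
\item[(1)] $\E\|\Delta\|^2\le K_1^2$, $\E\|[L]\|^2\le K_1^2$, and $L_j<K_1$
almost surely for all $j$;
\item[(2)] $\E\|[L(\Delta,U',\la)]\|^2\ge1$ for all $U'\supseteq V$;
\item[(3)] $\E\|\min([L],\tilde\nu)\|^2\le c_0^2/4$.
\end{itemize}
If there is a solution, take it as the next triple. Then
$(\E\|o^t\|^2)^{1/2}\le c_0/2+\gamma\sqrt m\le c_0$. By Lemma~\ref{stop} the
process stops after fewer than $H=H(K_1)$ steps. Put
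$\nu_j=(\E\tilde\nu_j^2)^{1/2}$ for the final $\tilde\nu$. Then
$\|\nu\|^2\le HK_1^2$.

Let $(\Delta,U,\la)$ be as in the statement. Round each $\Delta_j$ to $\Gamma$.
This changes each $L_j$, for every bundle, by at most $\gamma$. The resulting
deterministic triple satisfies (1) and (2), so it violates (3). By Jensen's
inequality, $\E\min(x,\tilde\nu_j^2)\le\min(x,\nu_j^2)$ for every $x\ge0$.
Hence
$$
\|\min(\nu,L(\Delta,U,\la))\|\ge c_0/2-\gamma\sqrt m\ge c_0/4,
$$
and we can take $c_1=c_0/12$.

It remains to carry out the search. For fixed $(U,\la)$, conditions (1)--(3)
are linear in the $m|\Gamma|$ probabilities $\Pr(\Delta_j=\zeta)$, with
rational coefficients. The rounded losses, and the conditions $L_j<K_1$, are
determined by the signs of $m^{O(1)}$ polynomials of bounded degree in $\la$
and in the entries of the projections onto the $U_i$. By (F1), compute a
cylindrical decomposition adapted to these polynomials and to the equations for
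$U\supseteq V$, with $\la$ as the first variable. Condition (2) then consists
of $m^{O(1)}$ inequalities, which depend only on the cell of $\la$. So it
suffices to solve one linear program for each cell. As the number of steps is
bounded, all these programs have polynomial bit size.
\end{proof}

\subsection{Adding one direction}

We return to $\R^N$. For a bundle $V$ put
$$
\opt(V)=\min_{W\supseteq V}e(\F,W)^{1/2}.
$$
If $i$ is open, $V+_iv$ denotes the bundle obtained by replacing $V_i$ with
$V_i+\spn\{v\}$. The next proposition says that unless $V$ is already good, the
weights single out data vectors near which there is a direction that can be
added at little cost.

\begin{proposition}\label{step}
Let $\e,\dd\in(0,1)$. There are a constant $M\ge1$ and a polynomial time rule
that computes, from $A\F$, $AV$ and $\rho>0$, a vector $\nu\in[0,\infty)^m$
with $\|\nu\|\le M\rho$ and the following property. Suppose that $V$ and $\rho$
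are fixed, and that
$$
\opt(V)\le\rho,\qquad e(\F,V)^{1/2}>\opt(V)+\e\rho.
$$
Then there are a set $J$ and positive numbers $(q_j)_{j\in J}$, not depending
on $A$, with $\sum_Jq_j^2\le\rho^2$, such that:
\begin{itemize}
\item[(i)] With probability at least $1-\dd$, the sum of $q_j^2$ over those
$j\in J$ for which $q_j/M\le\nu_j\le Mq_j$ is at least $\rho^2/M$.
\item[(ii)] For each $j\in J$ there are an open $i$ and a vector $w$, not
depending on $A$, with $f_j\notin V_i$ and $\|w-f_j\|\le Mq_j$, such that for
every subspace $E\supseteq V_i$ and every vector $v$,
$$
\opt(V+_iv)\le\opt(V)+\e\rho\Big(1+\frac{\|v-P_Ew\|}{q_j}\Big)
+\|(I-P_E)\F\|_{\op}.
$$
\end{itemize}
\end{proposition}

\begin{proof}
Scale so that $\rho=1$. Let $W^0\supseteq V$ attain $\opt(V)$, and let
$X=\sum_iW_i^0$. Let $p_j$ be a point of $\bigcup_iW^0_i$ nearest to $f_j$, and
$d_j=\|f_j-p_j\|$. Take the displacement $\Delta$ whose options are
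$$
O_j=\{f_j,\ p_j,\ P_Xf_j\}.
$$
Then \eqref{closed} holds, every option is within $d_j$ of $f_j$,
$\|\Delta\|^2\le2$, and $\Phi(\Delta,0)=0$.

For every $W\supseteq V$ we have $\min_id(f_j,V_i)\le d_j+L_j(\Delta,W,1)$.
Indeed, if the minimum in $L_j$ is attained at an open $i$, then
$d(f_j,V_i)\le L_j$, and otherwise $W_i=V_i$. The hypothesis therefore implies
that $\Phi(\Delta,1)>\e$.

\smallskip
\emph{Choice of $q$ and $J$.} We look for a bundle whose loss is almost
entirely due to the penalty. Let $c$ be the constant of
Proposition~\ref{lift} for $\dd/5$, and put
$$
\theta=cc_1,\qquad\xi=\frac{\dd\theta^2}{20(k+1)}.
$$
Choose $\kappa\in(0,1)$ with $196s\kappa^2\le\xi$, and take $H$ from
Lemma~\ref{kernel} for $T=2s$. By continuity there are $0<\la_1<\dots<\la_H$
with
$$
\Phi(\Delta,\la_t)=\tau_t:=\frac{\kappa^{H-t}\e}{14\sqrt s}.
$$
Take minimizers $W^t\subseteq X$, and select $t_1<\dots<t_{2s}$ with a kernel
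$W^*$. Enlarge each $W_i^*$ to dimension $k$, which does not increase any loss.
Put
$$
\la=\la_{t_{s+1}},\quad\tau=\tau_{t_{s+1}},\quad
q^0=L(\Delta,W^*,0),\quad q=L(\Delta,W^*,\la).
$$
Apply Lemma~\ref{kernel} to the first $s$ and to the last $s$ selected indices.
This gives
\begin{equation}\label{gap}
\|q^0\|\le7\sqrt s\,\kappa\tau,\qquad\|q\|\le\e/2,\qquad\Phi(\Delta,\la)=\tau.
\end{equation}
Choose a constant $M_1$ with $M_1^{-2}\le\xi\tau_1^2$, and let
$$
J=\{j:\ q_j>0,\ q_j\ge2q_j^0,\ q_j\ge d_j/M_1\}.
$$
Then $\sum_{j\notin J}q_j^2\le4\|q^0\|^2+M_1^{-2}\le2\xi\tau^2$.

\smallskip
\emph{Proof of (i).} Let $q'=L'(A\Delta,AW^*,\la)$. For each $j$ there are
fixed vectors $u,u'$ with $\|u\|+\|u'\|=q_j$ and $q'_j\le\|Au\|+\|Au'\|$. By
\eqref{moments} and Minkowski's inequality, $\E(q'_j)^2\le(k+1)q_j^2$ and
$\E(q'_j)^4\le3(k+1)^2q_j^4$. Recall that $\tau\ge\tau_1$, a constant. By
Proposition~\ref{lift} and Markov's inequality there is a constant $K$ such
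that each of the following five inequalities fails with probability at most
$\dd/5$:
\begin{gather*}
\Phi'(A\Delta,\la)\ge c\tau,\qquad\|A\Delta\|\le Kc\tau,\qquad
\|q'\|\le Kc\tau,\\
\sum_{j\notin J}(q'_j)^2\le\frac{\theta^2\tau^2}2,\qquad
\sum_{j\in J}\frac{(q'_j)^4}{q_j^2}\le K.
\end{gather*}

The rule is as follows. Apply Proposition~\ref{weights} to $A\F$ and $AV$, with
this $K$ and each of the scales $c\tau_1,\dots,c\tau_H$. Let $\nu$ be the
maximum of the $H$ resulting vectors. Then $\|\nu\|\le K_2$, a constant.

When the five inequalities hold, we have $\|\min(\nu,q')\|\ge\theta\tau$, and
hence
$$
\sum_{j\in J}\min(\nu_j,q_j')^2\ge\theta^2\tau^2/2.
$$
The indices with $\nu_j<q_j/M_2$ contribute at most $M_2^{-2}$ to this sum.
Those with $\nu_j>M_2q_j$ contribute at most $\sqrt K\,K_2/M_2$, by the
Cauchy--Schwarz inequality applied to $((q'_j)^2/q_j)\cdot q_j$. So for a large
constant $M_2$ the remaining indices contribute at least $\theta^2\tau^2/4$.
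The sum of $q_j^2$ over them is then at least $\theta^2\tau_1^2/(4M_2^2)$. This
proves (i) for $M$ large.

\smallskip
\emph{Proof of (ii).} Let $j\in J$, and let $i$ attain the minimum in $q_j^0$.
Since $q_j\le q_j^0+\la a_{ij}$, we have $\la a_{ij}\ge q_j/2>0$. Thus $i$ is
open and $f_j\notin V_i$. Also
$$
d(f_j,W_i^*)\le d_j+q_j^0\le(M_1+1)q_j.
$$
Move the point $P_{W^*_i}f_j$ inside $W_i^*$, directly away from $V_i$, by the
distance $(M_1+1)q_j$. We obtain $w\in W_i^*$ with
$$
\|w-f_j\|\le2(M_1+1)q_j,\qquad d(w,V_i)\ge a_{ij}\ge q_j/(2\la).
$$

Assign each data index $n$ to a component of $W^*$ that attains the minimum in
$q_n$. The distance from $f_n$ to that component is at most $d_n+q_n$. So the
square root of the error of this assignment is at most $\opt(V)+\e/2$. We now
change only the $i$th component.

Put $\Pi=I-P_{V_i}$ and $\bar w=\Pi w$. Let $G$ be the matrix with columns
$\Pi f_n$, for the indices $n$ assigned to $i$, and let $G_0=P_{W_i^*}G$. The
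error of this cluster is $\|G-G_0\|^2$. Since $\la a_{in}\le q_n$ for these
$n$, we have $\|G_0\|\le\|G\|\le\e/(2\la)$.

Write $G_0=\bar wb^T+G_\perp$, where the columns of $G_\perp$ are orthogonal to
$\bar w$. The rank of $G_\perp$ is less than $k-\dim V_i$. Let $\beta$ be the
component of $b$ orthogonal to the row space of $G_\perp$, and let
$G_1=G_0-\bar w\beta^T$. The rows of $G_1$ lie in the row space of $G_\perp$.
Therefore
$$
\operatorname{rank}G_1<k-\dim V_i,\qquad G_1\beta=0,\qquad
\|\beta\|\le\|G_0\|/\|\bar w\|\le\e/q_j.
$$
The matrices $G-G_0$ and $D=G-G_1-P_E\bar w\beta^T$ agree on $\beta^\perp$,
while
$$
D\beta=P_E(G-G_0)\beta+(I-P_E)G\beta.
$$
As $V_i\subseteq E$, the matrix $(I-P_E)G$ is a submatrix of $(I-P_E)\F$. Hence
$\|D\|^2\le\|G-G_0\|^2+\|(I-P_E)\F\|_{\op}^2$. Since $\Pi$ commutes with $P_E$,
$$
\|G-G_1-\Pi v\,\beta^T\|\le\|G-G_0\|+\|(I-P_E)\F\|_{\op}+\e\|v-P_Ew\|/q_j.
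$$
The subspace spanned by $V_i$, $v$ and the columns of $G_1$ has dimension at
most $k$. The left side bounds the square root of its error on the cluster.
Using this subspace in place of $W_i^*$ proves (ii).
\end{proof}

\subsection{Proofs of the main results}

Proposition~\ref{step} concerns a fixed bundle $V$, whereas the bundles built
by the scheme depend on $A$. The following notion takes care of this
dependence.

\begin{definition}
Fix $\F$. Consider a randomized procedure whose output has the discrete law
$\pi_A$ when $A$ is given. It \emph{reaches} a set $\mathcal S$ with parameters
$(\dd,c)$ if there is a finitely supported measure $\mu$ on $\mathcal S$, of
mass at most one and not depending on $A$, such that
$$
\Pr\Big(\sum_x\min\big(\mu(x),\pi_A(x)\big)\ge c\Big)\ge1-\dd.
$$
We call $\mu$ the \emph{reference measure}.
\end{definition}

\begin{lemma}\label{compose}
Suppose that one procedure reaches $\mathcal S$ with parameters $(\dd,c)$, and
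that from each fixed $x\in\mathcal S$ a second procedure reaches $\mathcal S'$
with parameters $(\dd',c')$. Then their composition, run with the same $A$,
reaches $\mathcal S'$ with parameters $(\dd+2\dd'/c,\ cc'/2)$.
\end{lemma}

\begin{proof}
Let $\mu$ and $\mu_x$ be the reference measures, and use $\sum_x\mu(x)\mu_x$
for the composition. By Markov's inequality, except with probability
$2\dd'/c$, the states $x$ from which the second overlap is less than $c'$ have
$\mu$-mass at most $c/2$. If also the first overlap is at least $c$, the other
states carry overlap at least $c/2$. Now use that a minimum of sums of
products is at least the sum of the products of the minima.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By (F1), the bundles of $\R^{k+1}$ induce only $m^{O(1)}$ nearest-subspace
partitions of $A\F$, and these can be listed. So $e_0(A\F)$ can be computed in
polynomial time. If it is zero, we proceed as in Section~\ref{ideal}. We may
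thus assume that $e_0(\F)>0$. Let $\rho_0$ be the power of two with
$\rho_0/2<e_0(\F)^{1/2}\le\rho_0$, and put $\e_1=\e/(30kl)$.

We describe one \emph{run}, which consists of $2kl+2$ moves grouped in four
stages. Each move is given a failure probability $\dd'$, and reaches its target
with parameters $(\dd',c')$ for some constant $c'>0$. We choose each $\dd'$
after the constants of all earlier moves are known. By Lemma~\ref{compose},
this can be done so that the whole run reaches its final target with parameters
$(\dd/4,c)$ for a constant $c>0$.

Say that $V$ is \emph{$(t,\beta)$-good} if $\opt(V)\le\beta$ and either
$\sum_i\dim V_i\ge t$ or $e(\F,V)\le\beta^2$. A $(kl,\beta)$-good bundle has
error at most $\beta^2$.

\smallskip
\emph{Stage 1: the scale.} By Proposition~\ref{lift}(b) and \eqref{moments},
there is a constant $K$ such that $e_0(A\F)^{1/2}/\rho_0\in[1/K,K]$ with
probability at least $1-\dd'$. Choose uniformly a power of two within a factor
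$K$ of $e_0(A\F)^{1/2}$. This reaches the value $\rho_0$.

\smallskip
\emph{Stage 2: a rough model.} Start from $V=0$ and $\rho=\rho_0$, and make the
following move $kl$ times. Compute $\nu$ from Proposition~\ref{step} with
accuracy $1/2$. With probability $1/2$, leave $V$ unchanged. Otherwise choose
$j$ with probability $\nu_j^2/(M\rho)^2$, leaving $V$ unchanged with the
remaining probability. Read $f_j$, choose $i$ uniformly, and replace $V$ by
$V+_if_j$ if $i$ is open. In all cases replace $\rho$ by $(M+2)\rho$.

From a $(t,\rho)$-good bundle, this move reaches the $(t+1,(M+2)\rho)$-good
bundles. Indeed, if $e(\F,V)^{1/2}\le3\rho/2$, it suffices to leave $V$
unchanged. Otherwise $\sum_i\dim V_i\ge t$ and Proposition~\ref{step} applies.
For each $j\in J$, give reference mass $q_j^2/\rho^2$ to $V+_if_j$, with $i$ as
in (ii). These bundles are in the target, by (ii) with $E=\R^N$ and $v=f_j$. By
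(i), the overlap is at least $1/(2lM^5)$ with probability at least $1-\dd'$.

So this stage reaches the bundles $B$ with $e(\F,B)\le K\rho_0^2$, for a new
constant $K$.

\smallskip
\emph{Stage 3: a subspace of bounded dimension.} Fix such a $B$, and put
$$
d_j=\min_id(f_j,B_i),\qquad d_j'=\min_id(Af_j,AB_i).
$$
Draw $n_1$ indices independently, with probabilities proportional to
$(d_j')^2$, and read the corresponding vectors. Let $E$ be spanned by these
vectors, the $B_i$, and the first $k$ coordinate vectors. We claim that for a
suitable constant $n_1$ this reaches the subspaces with
\begin{equation}\label{spectral}
\|(I-P_E)\F\|_{\op}\le\e_1\rho_0.
\end{equation}

First suppose that the indices $j_1,\dots,j_{n_1}$ are drawn with the
probabilities $\mu_j=d_j^2/e(\F,B)$. We argue as in \cite{FKV04}. Let $u_j$ be
the component of $f_j$ orthogonal to $\sum_iB_i$, so that $\|u_j\|\le d_j$. The
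matrix
$$
Z=\sum_ju_ju_j^T-\frac1{n_1}\sum_{t=1}^{n_1}\frac{u_{j_t}u_{j_t}^T}{\mu_{j_t}}
$$
satisfies $\E\|Z\|^2\le e(\F,B)^2/n_1$. For a unit vector $x\perp E$ we have
$\|\F^Tx\|^2=x^TZx$. So if $n_1\ge4K^2/\e_1^4$, then \eqref{spectral} holds
with probability at least $3/4$. These successful draws define the reference
measure.

If $A$ is $\eta$-injective on each $B_i+\spn\{f_j\}$, then $d'_j\ge\eta d_j$.
By \eqref{moments}, \eqref{inj} and Markov's inequality, there is a constant
$\eta>0$ such that, with probability at least $1-\dd'$,
$$
\sum_j(d_j')^2\le\eta^{-1}e(\F,B)\qquad\text{and}\qquad
\sum_{j:\,d_j'<\eta d_j}\mu_j\le\frac1{4n_1}.
$$
Every index outside the last sum is then drawn with probability at least
$\eta^3\mu_j$. The overlap is therefore at least $\eta^{3n_1}/2$, which proves
the claim.

\smallskip
\emph{Stage 4: the accurate model.} Start again from $V=0$. Make $kl$ moves as
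in Stage 2, now with accuracy $\e_1$ and with $\rho=2\rho_0$ fixed, and with
one change. After choosing $j$ and an open $i$, choose uniformly a power of two
$b\in[\nu_j/M,2M\nu_j]$. Then choose $v$ uniformly from a $(b/2)$-net of the
ball of radius $Mb$ about $P_Ef_j$ in $E$, and replace $V$ by $V+_iv$. The net
has bounded size and is produced by a fixed rule that does not use $A$. We take
it disjoint from $V_i$, which is possible since $\dim E\ge k$.

Put $\beta_t=e_0(\F)^{1/2}+5t\e_1\rho_0$, which is at most $\rho$ for
$t\le kl$. From a $(t,\beta_t)$-good bundle inside $E$, the move reaches the
$(t+1,\beta_{t+1})$-good bundles inside $E$. Indeed, if
$e(\F,V)^{1/2}\le\beta_t+\e_1\rho$, it suffices to leave $V$ unchanged.
Otherwise Proposition~\ref{step} applies. For $j\in J$ take $i$ and $w$ from
(ii), the power of two $b\in[q_j,2q_j)$, and a net point $v$ with
$\|v-P_Ew\|\le q_j$. By (ii) and \eqref{spectral},
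$$
\opt(V+_iv)\le\opt(V)+5\e_1\rho_0.
$$
Give this bundle reference mass $q_j^2/\rho^2$. For the indices counted in (i),
the move makes exactly these choices with probability at least a constant times
$q_j^2/\rho^2$. So (i) gives the required overlap.

The final target of the run consists of bundles with
$$
e(\F,V)\le\beta_{kl}^2\le(1+\e/3)^2e_0(\F)\le(1+\e)e_0(\F).
$$

\smallskip
For all $A$ outside a set of probability $\dd/4$, a run returns such a bundle
with probability at least $c$. The scheme lists the outputs of
$\lceil c^{-1}\ln(2/\dd)\rceil$ independent runs with the same $A$. Each run
reads at most $2kl+n_1$ vectors. It consists of polynomial time computations on
$A\F$ and of linear algebra on boundedly many vectors of $\R^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{single}]
Let $A$ consist of the first $k+1$ rows and let $g$ be the last row. Again we
may assume that $e_0(\F)>0$. We use the runs above with accuracy $\e/2$. Their
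possible outputs form a countable set determined by $\F$. So, almost surely,
$A$ is injective on every component of every possible output.

For an output $B$, let $\hat f_{ij}$ be the point of $B_i$ whose image is
nearest to $Af_j$. Put
$$
d_j=\min_id(f_j,B_i),\qquad y_j=\min_i\|f_j-\hat f_{ij}\|,\qquad
z_j=\min_i|\langle g,f_j-\hat f_{ij}\rangle|.
$$
Then $d_j\le y_j$, and the scheme can compute $z$ from its measurements.

Let $u_j$ be the residual of $f_j$ with respect to its nearest component. If
$A$ is $\eta$-injective on all the $B_i$, then $y_j\le\|u_j\|+\|Au_j\|/\eta$.
Hence, for a fixed $B$ with $e(\F,B)\le2e_0(\F)$, the probability that
$\|y\|^2>Ke_0(\F)$ tends to zero as $K\to\infty$, uniformly. Apply Markov's
inequality to the reference measure of the run, as in Lemma~\ref{compose}. For
a constant $K$ and a bounded number of runs, it follows that with probability
at least $1-\dd/2$ the list contains a bundle with
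\begin{equation}\label{honest}
e(\F,B)\le(1+\e/2)e_0(\F),\qquad\|y\|^2\le Ke_0(\F).
\end{equation}

Now condition on $A$ and on the list, which are independent of $g$. For each
listed bundle, $\E z_j^2\le y_j^2$ and $\Pr(z_j<\eta y_j)\le l\eta$. By Markov's
inequality there is a constant $K_1$ such that, with probability at least
$1-\dd/4$, every listed bundle satisfies
$$
K_1^{-1}\|y\|^2\le\|z\|^2\le K_1\|y\|^2.
$$

For each listed bundle, read $n_2$ vectors drawn independently with
probabilities $z_j^2/\|z\|^2$. Let $\hat e$ be the average of the values
$\|z\|^2d_j^2/z_j^2$. Given $g$, this is almost surely an unbiased estimate of
$e(\F,B)$. The indices with $z_j<\eta y_j$ contribute at most $l\eta\|y\|^2$ in
expectation, both to $\hat e$ and to $e(\F,B)$. For the other indices the
sampled value is at most $\|z\|^2/\eta^2$. Thus, for every $\eta>0$,
$$
\E|\hat e-e(\F,B)|\le\big(2l\eta+\eta^{-2}n_2^{-1/2}\big)\|y\|^2.
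$$

Put $\gamma=\e/(4KK_1)$. For a large constant $n_2$, with probability at least
$1-\dd/4$, every listed bundle satisfies
$|\hat e-e(\F,B)|\le\gamma\|y\|^2/K_1$. Its score $\hat e+\gamma\|z\|^2$ then
lies between $e(\F,B)$ and $e(\F,B)+2\gamma K_1\|y\|^2$. Return the bundle with
the smallest score, and let $\tilde e$ be that score. By \eqref{honest},
$\tilde e\le(1+\e)e_0(\F)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
By giving the scheme more information, we may assume that $A$ has $k$
independent rows. Let $X$ be a uniformly random subspace of dimension $k$.
Almost surely $A$ maps $X$ bijectively onto $\R^k$. Take independent standard
Gaussian vectors $f_1,\dots,f_m$ in $X$. Choose $j_0$ uniformly, and add to
$f_{j_0}$ an independent $\mathcal N(0,\theta^2I_N)$ vector. Since $l\ge2$, the
resulting data satisfy $e_0(\F)=0$.

Let $\F^0$ be obtained by replacing $f_{j_0}$ with the vector of $X$ that has
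the same image. As $\theta\to0$, the law of $(A,X,\F^0,j_0)$ tends in total
variation to one in which $j_0$ is independent of the rest. So the scheme, run
on $\F^0$, reads the index $j_0$ with probability at most $n/m+o(1)$. If it
does not, it returns the same list for $\F$ as for $\F^0$.

Given $A,X,\F^0,j_0$ and the random choices of the scheme, $f_{j_0}$ has a
density on an affine subspace of dimension $N-k>k$. So, almost surely, it lies
in none of the subspaces listed for $\F^0$. For small $\theta$ the probability
of success is therefore at most $(n+1)/m$ on average, and hence for some fixed
$\F$.
\end{proof}

\section{Conclusions and related work}

We have determined how many common linear measurements per vector are needed to
list a nearly optimal union of $l\ge2$ subspaces of dimension $k$, when a
bounded number of vectors may be read in full. The answer is $k+1$, as in the
exact case of \cite{AACM}, for all data and every accuracy.

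The result has two limitations. First, our bounds on the number of readings and
on the length of the list come from repeated uses of Ramsey's theorem, and are
far too large for practical use. Second, we do not know whether $k+1$ rows
suffice in Theorem~\ref{single}, that is, for choosing a single bundle without
a final pass over the data.

The embeddings of \cite{CEMMP15} and \cite{KR15} preserve the error of every
partition. This is a different guarantee from ours, and it allows any
clustering algorithm to be run on the projected data. Results of that kind for
clustering around points are in \cite{MMR19}. Charikar and Waingarten
\cite{CW22} studied the optimal value for one subspace and for unions of lines,
by means of coresets. Coresets of bounded size do not exist already for two
slabs in $\R^3$ \cite{HP04}, and the constructions in \cite{EV05,TWZBF22}
assume integer data and depend on the size of the coordinates. For particular
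subspace clustering algorithms, projections were analyzed under geometric or
probabilistic assumptions on the data in \cite{HTB14,WWS16}.

Several ingredients of our proofs come from earlier work. Sampling by squared
residuals is from \cite{FKV04,DRVW06}, and \cite{DRVW06} contains a polynomial
time approximation scheme with full access to the data. Building a single
subspace one direction at a time, with a net in the span of a sample, goes back
to \cite{SV12}. Lemma~\ref{kernel} rests on P\'or's theorem \cite{Por18}. The
combination of nets and duality in Lemma~\ref{local} is modeled on Alon and
Kleitman \cite{AK92}.

\begin{thebibliography}{99}

\bibitem{AACM} A.~Aldroubi, M.~Anastasio, C.~Cabrelli and U.~Molter,
\emph{A dimension reduction scheme for the computation of optimal unions of
subspaces}, arXiv:1008.2804.

\bibitem{ACM08} A.~Aldroubi, C.~Cabrelli and U.~Molter,
\emph{Optimal non-linear models for sparsity and sampling},
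J. Fourier Anal. Appl. 14 (2008), 793--812.

\bibitem{AK92} N.~Alon and D.~J.~Kleitman,
\emph{Piercing convex sets and the Hadwiger--Debrunner $(p,q)$-problem},
Adv. Math. 96 (1992), 103--112.

\bibitem{BPR06} S.~Basu, R.~Pollack and M.-F.~Roy,
\emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{CW22} M.~Charikar and E.~Waingarten,
\emph{The Johnson--Lindenstrauss lemma for clustering and subspace
approximation: from coresets to dimension reduction}, arXiv:2205.00371.

\bibitem{CEMMP15} M.~B.~Cohen, S.~Elder, C.~Musco, C.~Musco and M.~Persu,
\emph{Dimensionality reduction for $k$-means clustering and low rank
approximation}, STOC 2015; arXiv:1410.6801.

\bibitem{DRVW06} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang,
\emph{Matrix approximation and projective clustering via volume sampling},
Theory Comput. 2 (2006), 225--247.

\bibitem{EV05} M.~Edwards and K.~Varadarajan,
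\emph{No coreset, no cry: II}, FSTTCS 2005.

\bibitem{FKV04} A.~Frieze, R.~Kannan and S.~Vempala,
\emph{Fast Monte-Carlo algorithms for finding low-rank approximations},
J. ACM 51 (2004), 1025--1041.

\bibitem{HP04} S.~Har-Peled, \emph{No coreset, no cry}, FSTTCS 2004.

\bibitem{HW87} D.~Haussler and E.~Welzl,
\emph{$\e$-nets and simplex range queries},
Discrete Comput. Geom. 2 (1987), 127--151.

\bibitem{HTB14} R.~Heckel, M.~Tschannen and H.~B\"olcskei,
\emph{Subspace clustering of dimensionality-reduced data}, arXiv:1404.6818.

\bibitem{KR15} M.~Kerber and S.~Raghvendra,
\emph{Approximation and streaming algorithms for projective clustering via
random projections}, arXiv:1407.2063.

\bibitem{MMR19} K.~Makarychev, Y.~Makarychev and I.~Razenshteyn,
\emph{Performance of Johnson--Lindenstrauss transform for $k$-means and
$k$-medians clustering}, STOC 2019; arXiv:1811.03195.

\bibitem{Por18} A.~P\'or,
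\emph{Universality of vector sequences and universality of Tverberg
partitions}, arXiv:1805.07197.

\bibitem{SV12} N.~D.~Shyamalkumar and K.~Varadarajan,
\emph{Efficient subspace approximation algorithms},
Discrete Comput. Geom. 47 (2012), 44--63.

\bibitem{TWZBF22} M.~Tukan, X.~Wu, S.~Zhou, V.~Braverman and D.~Feldman,
\emph{New coresets for projective clustering and applications},
arXiv:2203.04370.

\bibitem{WWS16} Y.~Wang, Y.-X.~Wang and A.~Singh,
\emph{A theoretical analysis of noisy sparse subspace clustering on
dimensionality-reduced data}, arXiv:1610.07650.

\end{thebibliography}

\end{document}
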